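# Approximate bi-stochastic scaling of kernel matrices: sharp ∞-norm stability and worst-case iteration count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Landa build a graph Laplacian from an approximate bi-stochastic scaling, computed by symmetric Sinkhorn iterations that stop early. Their analysis rests on a 2-norm stability lemma for positive semi-definite (PSD) matrices. We determine how far this lemma extends to the ∞-norm. Consider $n\times n$ PSD matrices with non-negative entries and positive diagonal. If all row sums of the scaled matrix lie in $[e^{-\varepsilon},e^{\varepsilon}]$, the worst-case ∞-norm error of the logarithm of the scaling factor is
$$(1+o(1))\Big(\sqrt{\varepsilon\log n+(\log\log n)^2}-\log\log n\Big),$$
uniformly in $0<\varepsilon\le0.1$. For the same matrices and tolerances, we find the order of the worst-case number of symmetric Sinkhorn iterations from a start within a factor $n$ of the solution. At a fixed tolerance it is $(\log n)^{2/3}$. Gaussian kernel matrices of points on a line attain the stability bound up to a constant. They also attain the iteration count when $\varepsilon\ge e^{-\sqrt{\log n}}$. As an application, for small tolerance and small noise cross terms, the Cheng–Landa convergence theorem holds in ∞-norm and without its constraint on the scaling factor, at the cost of a factor $\log n/\log\log n$.

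## 1 Introduction

To normalize a kernel matrix $A$ bi-stochastically is to find a positive vector $\eta^*$ such that $D_{\eta^*}AD_{\eta^*}$ has unit row sums. On manifold data the resulting graph Laplacian approximates a weighted manifold Laplacian [15, 17], and the normalization removes the bias caused by high-dimensional heteroskedastic noise [12]. In practice one computes $\eta^*$ by a symmetric Sinkhorn iteration and stops when the row sums are close to one.

Cheng and Landa [2] showed that such an approximate scaling suffices for convergence of the graph Laplacian. Their key step [2, Lemma 3.3] applies to every PSD matrix with non-negative entries. It bounds the relative difference of two approximate scaling factors, in 2-norm, by their row-sum errors. The constant does not involve $n$, but it does involve a priori bounds on the factors. For this reason their convergence theorems are stated in 2-norm and constrain the scaling factor from below. They ask for an ∞-norm result and conjecture that the constraint is unnecessary.

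This leads to two questions about PSD matrices. How accurate is each entry of a scaling factor that passes the stopping test? How many iterations can it take to pass the test? A bound free of $n$ is plausible in both cases, since the linearized iteration halves the 2-norm error whatever the matrix. We show that neither bound exists, and we find the true growth.

The contributions are:

- The ∞-norm modulus of stability of PSD scaling, with its leading constant and with no a priori bound on the factors.
- Matching upper and lower bounds on the number of iterations, for both the averaged and the accelerated symmetric iteration.
- ∞-norm consistency of the unconstrained bi-stochastic graph Laplacian on manifold data with outlier noise.

Section 2 fixes the setting. Sections 3 and 4 treat stability and iteration counts, and Section 5 treats manifold data. Section 6 discusses limitations. The proofs are collected in Section 7.

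### 1.1 Main results

Here $A$ ranges over $n\times n$ PSD matrices with non-negative entries and positive diagonal, $n$ is large, and the tolerance satisfies $0<\varepsilon\le0.1$.

- Theorem 3.1 gives the worst-case error of an approximate scaling factor. It is asymptotic to
$$\frac{\varepsilon\log n}{2\log\log n}\quad\text{if }\varepsilon\ll\frac{(\log\log n)^2}{\log n},\qquad\quad \sqrt{\varepsilon\log n}\quad\text{if }\varepsilon\gg\frac{(\log\log n)^2}{\log n}.$$

- Theorem 4.1 shows that, from a start within a factor $n$ of $\eta^*$, the worst-case number of iterations is of order
$$\min\left\{\Big(\frac{\log n}{\varepsilon}\Big)^{2/3},\ \frac{\log(n/\varepsilon)}{\log\big(2+\log n/\log(1/\varepsilon)\big)}\right\}.\tag{1}$$
The condition on the start holds for the standard start whenever $A$ has constant diagonal.

Neither upper bound involves a bandwidth, a dimension, a density or a spectral gap.

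### 1.2 Notations

$D_\eta$ is the diagonal matrix with diagonal $\eta$, and $\mathbf 1$ is the all-ones vector. Products, quotients and functions of vectors are taken entrywise. We write
$$\ell=\log\log n .$$
Constants $c,C$ and those implied by $O$ and $\Theta$ are absolute unless a dependence is indicated. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $\varepsilon\in(0,0.1]$.

### 1.3 Related works

**Stability of matrix scaling.** The entrywise estimate of Landa [10, Lemma 9] depends on the ratio of the largest to the smallest matrix entry. For Gaussian kernels this ratio is exponential in the inverse bandwidth, as are the sup-norm constants of [13]. The entrywise bounds of [11] for noisy data also have bandwidth-dependent constants.

The closest result is due to Kwok, Lau and Ramachandran [9]. For two-sided scaling with spectral gap $\lambda$, they obtain error $O(\varepsilon\log n/\lambda)$, provided $\varepsilon\log n\le c\lambda^2$. In our setting positive semi-definiteness takes the place of the gap, and a Neumann series gives $O(\varepsilon\log n)$ for the linearized problem. Theorem 3.1 shows that this order is not sharp, and it also covers tolerances at which linearization fails.

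**Symmetric Sinkhorn iterations.** The averaged iteration is analyzed in [7] and used for Sinkhorn divergences in [5]. The accelerated iteration comes from [15, 17]. For PSD matrices their asymptotic contraction factors are at most $1/2$ and $1/8$. The global bound of Wormell and Reich [17] uses the worst-case contraction rate of the alternating iteration. A fixed number of updates is studied in [18] for smooth population densities.

For the alternating iteration, He [6] proves a global bound that is inversely proportional to the spectral gap of the scaled matrix. We know of no earlier lower bound that grows with $n$ for the symmetric iterations on PSD matrices at fixed tolerance.

**Sources of the techniques.** It is classical that $L^p$ spectra can depend on $p$ under exponential volume growth [19]. Our examples are finite versions of this effect. Their rapidly growing levels also resemble the lower-bound graphs of [8] for distributed algorithms. The potential in Lemma 4.2 is a higher-moment form of the one in [6]. Lemma 4.3 is the Baillon–Bruck bound [1] for the averaged iteration, and we extend it to the accelerated one by a random-walk argument in the spirit of [3].

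## 2 Preliminaries

### 2.1 Approximate scaling factors

Let $\mathcal A_n$ be the set of symmetric PSD $n\times n$ matrices with non-negative entries and positive diagonal. It contains the Gaussian kernel matrices $A_{ij}=e^{-t\|x_i-x_j\|^2}$, $t>0$, where we allow repeated points.

Each $A\in\mathcal A_n$ has a unique positive $\eta^*$ with $D_{\eta^*}AD_{\eta^*}\mathbf 1=\mathbf 1$ [14]. Indeed, $\log\eta^*$ minimizes the strictly convex, coercive function $\frac12\sum A_{ij}e^{x_i+x_j}-\sum x_i$.

**Definition 2.1.** For a positive vector $\eta$, put
$$\mathrm{res}(\eta)=\|\log(D_\eta AD_\eta\mathbf 1)\|_\infty,\qquad \mathrm{err}(\eta)=\|\log\eta-\log\eta^*\|_\infty .$$
We call $\eta$ an *$\varepsilon$-scaling* of $A$ if $\mathrm{res}(\eta)\le\varepsilon$.

The tolerance in [2] bounds $\|D_\eta AD_\eta\mathbf 1-\mathbf 1\|_\infty$ instead. The two conventions differ by a factor $1+O(\varepsilon)$.

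### 2.2 Symmetric Sinkhorn iterations

Write $P=D_{\eta^*}AD_{\eta^*}$ and $\eta=\eta^*e^u$. Then $P$ is PSD and bi-stochastic. In the variable $u$, the Sinkhorn step $\eta\mapsto1/(A\eta)$ and its average with the identity are
$$Tu=-\log(Pe^u),\qquad Gu=\tfrac12(u+Tu).$$
We have $\mathrm{err}=\|u\|_\infty$ and $\mathrm{res}=\|u-Tu\|_\infty$. For $a\in\{0,1\}$ we study
$$u^{k+1}=GT^au^k=\tfrac12\big(T^au^k+T^{a+1}u^k\big).\tag{2}$$
The case $a=0$ is the averaged iteration $\eta\leftarrow\sqrt{\eta/(A\eta)}$. The case $a=1$ is the accelerated iteration, that is, Algorithm 1 of [2] without its projection step.

The map $T$ fixes $0$ and is non-expansive in ∞-norm. Hence neither $T$ nor $G$ increases err or res. For res under $G$, use
$$\|Gu-TGu\|_\infty\le\|Gu-Tu\|_\infty+\|u-Gu\|_\infty .$$

The *standard start* is $\eta=(A\mathbf 1)^{-1/2}$. If $A$ has constant diagonal, it satisfies $\mathrm{err}\le\log n$. To see this, normalize $A_{ii}=1$, so that $A_{ij}\le1$. Both the start and $\eta^*$ then have entries in $[1/n,1]$.

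## 3 Stability of approximate scaling factors

Let $\omega_n(\varepsilon)$ be the supremum of $\mathrm{err}(\eta)$ over all $A\in\mathcal A_n$ and all $\varepsilon$-scalings $\eta$ of $A$. Let $K_*>0$ solve
$$\varepsilon K_*^2+2\ell K_*=\log n,\qquad\text{so that}\qquad \varepsilon K_*=\sqrt{\varepsilon\log n+\ell^2}-\ell .$$

**Theorem 3.1 (Sharp ∞-norm stability).** As $n\to\infty$, uniformly in $0<\varepsilon\le0.1$,
$$\omega_n(\varepsilon)=(1+o(1))\,\varepsilon K_* .$$
Moreover, for all large $n$ and every such $\varepsilon$, some Gaussian kernel matrix of $n$ points in $\mathbb R$ has an $\varepsilon$-scaling with $\mathrm{err}\ge\varepsilon K_*/100$.

In particular, for large $n$,
$$\omega_n(\varepsilon)\le\varepsilon\log n/\log\log n.\tag{3}$$

*Remark 1.* The boundedness hypotheses of [2, Lemma 3.3] do not give an ∞-norm bound free of $n$. In our extremal example $\eta^*=\mathbf 1$, and for fixed $n$ the approximate factor tends to $\mathbf 1$ as $\varepsilon\to0$.

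The theorem also controls the scaled matrix, whose entries are $P_{ij}e^{u_i+u_j}$. At fixed tolerance, the worst-case factor by which an entry is wrong is $\exp((2+o(1))\sqrt{\varepsilon\log n})$.

### 3.1 A two-point inequality

The upper bound comes from summing one scalar inequality against $P$. Fix $\tau\in(0,1/4]$ and put $b=2+120/\tau$. Define
$$f(s)=\frac{2}{1+\tau}\log\frac{\sinh(\varepsilon(s-2))}{3\varepsilon},\qquad
\Psi(x)=\begin{cases}\exp\int_b^{|x|/\varepsilon}f(s)\,ds,&|x|\ge b\varepsilon,\\ 0,&|x|<b\varepsilon.\end{cases}$$
On $[b,\infty)$ the function $f$ is increasing and at least $\log(40/\tau)$. Put $\Psi_0=\Psi((b+2)\varepsilon)$ and
$$\psi(x)=\operatorname{sgn}(x)\Psi(x),\qquad \phi(x)=\operatorname{sgn}(x)\sqrt{|e^{2x}-1|\,\Psi(x)},\qquad \delta(x)=|e^{\varepsilon\operatorname{sgn}x}-1| .$$

**Lemma 3.2.** For $0<\varepsilon\le0.1$ and all real $x,y$,
$$(e^{x+y}-1)(\psi(x)+\psi(y))-\phi(x)\phi(y)\ \ge\ \Big(1+\frac\tau4\Big)\big(\delta(x)\Psi(x)+\delta(y)\Psi(y)\big)-3\varepsilon\Psi_0 .$$

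### 3.2 Chains of growing levels

On a bipartite graph, raising $u$ on one side and lowering it equally on the other changes no row sum. A PSD matrix cannot be bipartite. It can, however, look nearly bipartite along a chain of levels whose sizes grow fast enough.

**Lemma 3.3 (PSD chain).** Let $K\ge1$, $\theta_0,\dots,\theta_{K-1}\in(0,1/4]$ and $\theta_K=1/4$. Suppose
$$1+\sum_{j<K}\log\frac5{\theta_j\theta_{j+1}}\le\log n .$$
Then there are a bi-stochastic $P\in\mathcal A_n$ and a partition of the indices into non-empty levels $V_0,\dots,V_K$ with these properties:

- $P$ is constant on each block $V_j\times V_s$, and vanishes there if $|j-s|\ge2$.
- For $j<K$ and $i\in V_j$, $\ \sum_{i'\in V_j}P_{ii'}=\theta_j$.

The Gaussian version places $N_j$ points at each site $j\in\{0,\dots,L\}\subset\mathbb R$ and uses the kernel $e^{-t(x-x')^2}$. By uniqueness, $\eta^*$ is constant on sites. On vectors constant on sites, $P$ acts as the stochastic matrix
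$$\pi_{js}=\eta_j^*\,e^{-t(j-s)^2}N_s\eta^*_s .$$

**Lemma 3.4 (Gaussian chain).** Let $n$ be large, $L\ge1$, $t\ge\ell$ and $t(L+1)\le\frac1{20}\log n$. Let $w_0,\dots,w_L$ satisfy $|w_j|\le\Lambda\le t/20$. There are positive integers $N_j$ with sum $n$, and $Y>0$, such that with $y_j=Ye^{2tj+w_j}$,
$$N_j=(1+O(n^{-1/3}))\,y_j\sum_se^{-t(j-s)^2}y_s,\qquad N_j\eta_j^*=(1+O(n^{-1/3}))\,y_j .\tag{4}$$
Moreover, with $\sigma(j)=\min(j+1,L)$,
$$\pi_{js}\le2e^{-t(s-\sigma(j))^2+2\Lambda}.\tag{5}$$

Thus $\pi$ is nearly the shift $j\mapsto\sigma(j)$, although $P$ is symmetric and PSD.

## 4 Number of iterations

Throughout this section, "worst case" refers to all $A\in\mathcal A_n$ and all starts with $\|u^0\|_\infty\le\log n$.

**Theorem 4.1 (Worst-case iteration count).** Let $a\in\{0,1\}$ and let $n$ be large.

(i) For $1\le k\le c\log n/\log\log n$, after $k$ iterations of (2) the worst-case error is $\Theta(\log n/k)$ and the worst-case residual is $\Theta(\log n/k^{3/2})$.

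(ii) For $0<\varepsilon\le0.1$, the worst-case number of iterations needed to reach an $\varepsilon$-scaling is of the order (1).

The lower bounds in (i) are attained from the standard start by Gaussian kernel matrices of $n$ points in $\mathbb R$. So is the lower bound in (ii) when $\varepsilon\ge e^{-\sqrt{\log n}}$.

*Remark 2.* The count is of order $(\log n)^{2/3}$ for fixed $\varepsilon$. It is of order $\log n/\log\log n$ throughout the range $e^{-\sqrt{\log n}}\le\varepsilon\le(\log n)^{-1/2}$. It is of order $\log(1/\varepsilon)$ when $\varepsilon$ is polynomially small in $n$. In the worst case, the accelerated iteration gains at most a constant factor over the averaged one.

The upper bounds have three steps, each valid for both values of $a$.

**Lemma 4.2 (Step 1: decay of large errors).** If $\|u^0\|_\infty\le\log n$, then $\|u^k\|_\infty\le\max\{3,\,200\log n/k\}$ for all $k\ge1$.

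**Lemma 4.3 (Step 2: from error to residual).** For every start and all $k\ge1$, $\ \|u^k-Tu^k\|_\infty\le3\|u^0\|_\infty/\sqrt k$.

**Lemma 4.4 (Step 3: contraction in high moments).** There is an absolute constant $q_0$ such that, for $q\ge q_0$ and $\|u\|_\infty\le\frac1{64}\log q$,
$$\|GT^au\|_q^q\le q^{-1/8}\|u\|_q^q .$$

Interpolating between the 2-norm and the ∞-norm gives only a constant contraction factor for $\|\cdot\|_q^q$. The power of $q$ in Lemma 4.4 produces the denominator in (1).

## 5 On manifold data with outlier noise

We use the setting of [2] and write $h$ for the bandwidth. The clean points $x_i^c$ are i.i.d. from a positive $C^6$ density $p$ on a smooth, compact, connected $d$-dimensional Euclidean submanifold without boundary. We observe $x_i=x_i^c+\xi_i$. Assume that, with probability at least $1-\delta_z$, the cross terms
$$r_{ij}=\|x_i-x_j\|^2-\|x_i^c-x_j^c\|^2-\|\xi_i\|^2-\|\xi_j\|^2$$
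satisfy $|r_{ij}|\le\varepsilon_z$ for all $i\ne j$.

Let $W^c_{ij}=n^{-1}(4\pi h)^{-d/2}e^{-\|x_i^c-x_j^c\|^2/4h}$. Let $W^0$ be the same matrix built from the $x_i$, with its diagonal set to zero. Put
$$\mathcal L(W)=D_{W\mathbf 1}-W,\qquad \Delta_p=\Delta+\nabla\log p\cdot\nabla .$$
We identify a function on the manifold with its vector of values at the clean points. The notion of $\varepsilon$-scaling applies to $W^0$ unchanged.

**Corollary 5.1.** Suppose $h\to0$ and $nh^{d/2+1}/\log n\to\infty$. Put
$$\kappa_n=\frac{\log n}{\log\log n},\qquad \bar\varepsilon=\varepsilon+\frac{\varepsilon_z}h+h^2+\sqrt{\frac{\log n}{nh^{d/2}}},$$
and suppose $\kappa_n\bar\varepsilon\to0$. Fix $F\in C^4$. For large $n$, with probability at least $1-4n^{-9}-\delta_z$, every $\varepsilon$-scaling $\eta$ of $W^0$ is bounded below by a positive constant and satisfies
$$\big\|h^{-1}\mathcal L(D_\eta W^0D_\eta)F+\Delta_pF\big\|_\infty=O\Big(h+\kappa_n\bar\varepsilon\sqrt{\log(1/h)/h}\Big).$$
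The constants depend on the manifold, $p$ and $F$.

For $h=n^{-1/(d/2+3)}$, $\varepsilon\le h^{3/2}$ and $\varepsilon_z\le h^{5/2}$, the error is $n^{-1/(d/2+3)}$ up to logarithms. This is the rate that [2] obtains in 2-norm. Here the lower bound on $\eta$ is a conclusion, and no positive fraction of inliers is assumed.

## 6 Discussion

Our Gaussian examples have extremely uneven densities. They do not show that the factor $\kappa_n$ is needed in Corollary 5.1, where the density is bounded above and below. The leading constant in Theorem 3.1 is proved sharp for $\mathcal A_n$, and we do not know the best constant for Gaussian kernels. The two theorems do not cover zero-diagonal matrices on arbitrary point clouds. All bounds grow very slowly with $n$, which is consistent with the small iteration counts reported in [2].

The lower bounds of Theorem 4.1 concern the iterations (2), and other methods can do better at fixed tolerance. Halpern's iteration for a non-expansive map has residual $O(\|u^0\|/k)$ in any norm [4]. By Lemma 4.2, $k\le\log n$ steps of (2) followed by $k$ Halpern steps give residual $O(\log n/k^2)$. We leave open the optimal number of matrix-vector products.

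## 7 Proofs

### 7.1 Proofs in Section 3

**Lemma 7.1.** Let $J(K)=2\int_1^K\log(\sinh(\varepsilon s)/\varepsilon)\,ds$. Then $K_*\to\infty$ and $K_*=o(\log n)$. For each fixed $\gamma>0$,
$$J(\gamma K_*)=(1+o(1))\big(\gamma^2\varepsilon K_*^2+2\gamma\ell K_*\big).$$
The last bracket is at least $\gamma\log n$ if $\gamma\ge1$, and at most $\gamma\log n$ if $\gamma\le1$.

*Proof.* The equation for $K_*$ gives $c\sqrt{\log n}\le K_*\le\log n/(2\ell)$, as well as the last assertion. Since $z-\log(1+2z)\le\log(\sinh z/z)\le z$ for $z>0$,
$$J(K)=\varepsilon K^2+2K\log K+O\big(K\log(2+\varepsilon K)\big).$$
Take $K=\gamma K_*$. If $\varepsilon K_*\le\ell^2$, then $K_*\ge\log n/(3\ell^2)$. So $\log K=(1+o(1))\ell$, and the error term is $o(K\ell)$. If $\varepsilon K_*>\ell^2$, then $K\log K$, $K\ell$ and the error term are all $o(\varepsilon K^2)$. ∎

#### 7.1.1 The upper bound

*Proof of Lemma 3.2.* Assume $|x|\ge|y|$, and put $E=(e^{x+y}-1)(\psi(x)+\psi(y))$. Since $\psi$ is odd and non-decreasing, $E\ge0$. Away from $0$ we have $0.9\varepsilon\le\delta\le1.1\varepsilon$. So the first term on the right of the lemma is at most
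$$1.2\varepsilon(\Psi(x)+\Psi(y))\le2.4\varepsilon\Psi(x).$$

If $xy\ge0$, the identity
$$(e^{x+y}-1)^2-(e^{2x}-1)(e^{2y}-1)=(e^x-e^y)^2$$
and the AM–GM inequality give $\phi(x)\phi(y)\le E/2$. If $xy<0$, then $\phi(x)\phi(y)\le0$. The left side of the lemma is therefore always non-negative, which settles the case $|x|\le(b+2)\varepsilon$. Now let $|x|>(b+2)\varepsilon$.

*Case 1: $xy\ge0$.* Here $|e^{x+y}-1|\ge1-e^{-10\varepsilon}\ge6\varepsilon$. The left side is at least $E/2\ge3\varepsilon(\Psi(x)+\Psi(y))$.

*Case 2: $xy<0$ and $|x|-|y|\ge(1+\tau)\varepsilon$.* Here $|e^{x+y}-1|\ge(1+\tau/2)\delta(x)$. The lower bound on $f$ gives $\Psi(y)\le(\tau/40)\Psi(x)$. Thus
$$E\ge\Big(1+\frac\tau2\Big)\Big(1-\frac\tau{40}\Big)\delta(x)\Psi(x)\ge\Big(1+\frac\tau4\Big)\Big(1+\frac\tau{30}\Big)\delta(x)\Psi(x).$$
This suffices, because $\delta(y)\Psi(y)\le(\tau/30)\delta(x)\Psi(x)$.

*Case 3: $xy<0$ and $|x|-|y|<(1+\tau)\varepsilon$.* Here $|y|>|x|-2\varepsilon>b\varepsilon$, and $|e^{2x}-1||e^{2y}-1|\ge4\sinh^2|y|$. Since $f$ is increasing,
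$$-\phi(x)\phi(y)\ge2\sinh(|x|-2\varepsilon)\,\Psi(x)\,e^{-\frac{1+\tau}2f(|x|/\varepsilon)}=6\varepsilon\Psi(x).\qquad∎$$

*Proof of the upper bound in Theorem 3.1.* Let $\eta^*e^u$ be an $\varepsilon$-scaling, with row sums $R_i=\sum_jP_{ij}e^{u_i+u_j}$. Put $\Sigma=\sum_i\delta(u_i)\Psi(u_i)$. Symmetry and $P\mathbf 1=\mathbf 1$ give
$$\sum_{i,j}P_{ij}(e^{u_i+u_j}-1)(\psi(u_i)+\psi(u_j))=2\sum_i(R_i-1)\psi(u_i)\le2\Sigma .$$
Since $P$ is PSD, $\sum_{i,j}P_{ij}\phi(u_i)\phi(u_j)\ge0$. Summing Lemma 3.2 against $P_{ij}$ therefore gives
$$2\Sigma\ge2(1+\tau/4)\Sigma-3n\varepsilon\Psi_0 .$$
Hence $\Psi(\|u\|_\infty)\le7n\Psi_0/\tau$.

Suppose $\|u\|_\infty\ge\varepsilon(K+2)$ with $K=(1+2\tau)K_*$. Then, by Lemma 7.1,
$$\log\frac{7n}\tau\ge\int_{b+2}^{K+2}f=\frac{J(K)-O_\tau(K)}{1+\tau}\ge\Big(\frac{1+2\tau}{1+\tau}-o(1)\Big)\log n .$$
This is false for large $n$. As $\tau$ is arbitrary, the upper bound follows, and with it (3). ∎

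#### 7.1.2 The examples

*Proof of Lemma 3.3.* Put $N_0=1$ and $N_{j+1}=\lceil4/(\theta_j\theta_{j+1})\rceil N_j$. Consecutive ratios are at least $64$, so $\sum N_j\le2N_K\le n$. Increase $N_K$ until the sum equals $n$.

Define a symmetric tridiagonal matrix $B$, indexed by $0,\dots,K$, by
$$B_{jj}=\theta_jN_j,\quad B_{j,j+1}=(1-\theta_j)N_j-B_{j-1,j}\quad(j<K),\qquad B_{KK}=N_K-B_{K-1,K},$$
where $B_{-1,0}=0$. By induction, $0\le B_{j,j+1}\le N_j$, and so $B_{KK}\ge\theta_KN_K$. Hence
$$B_{j,j+1}^2\le N_j^2\le\tfrac14B_{jj}B_{j+1,j+1}.$$
Assigning half of each diagonal entry to each adjacent edge writes $B$ as a sum of PSD matrices. Row $j$ of $B$ sums to $N_j$. Now take $|V_j|=N_j$, and let $P$ equal $B_{js}/(N_jN_s)$ on $V_j\times V_s$. ∎

*Proof of the lower bound in Theorem 3.1.* Fix $\tau\in(0,1/4]$ and let $K=\lfloor(1-\tau)K_*\rfloor$. Put
$$u_j=(-1)^j(1-\tau)\varepsilon(K-j),\qquad \theta_j=\frac{\tau\varepsilon}{2|e^{2u_j}-1|}\quad(j<K).$$
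For $j<K$ we have $|e^{2u_j}-1|\ge\varepsilon$, so $\theta_j\le1/8$. Since the signs of the $u_j$ alternate,
$$\frac1{\theta_j\theta_{j+1}}\le C_\tau\Big(\frac{\sinh(\varepsilon(K-j))}{\varepsilon}\Big)^2 .$$
The sum in Lemma 3.3 is thus at most $J(K+1)+O_\tau(K)$. By Lemma 7.1, the hypothesis of Lemma 3.3 holds for large $n$.

Take $A=P$ from that lemma, so that $\eta^*=\mathbf 1$, and let $\eta=e^{u_j}$ on $V_j$. Entries between adjacent levels are multiplied by $e^{\pm(1-\tau)\varepsilon}$. Entries within a level change the row sum by at most $\tau\varepsilon/2$. Every row sum therefore lies in
$$\big[e^{-(1-\tau)\varepsilon}-\tau\varepsilon/2,\ e^{(1-\tau)\varepsilon}+\tau\varepsilon/2\big]\subset[e^{-\varepsilon},e^\varepsilon].$$
The error is $(1-\tau)\varepsilon K$, and $\tau$ is arbitrary. ∎

*Proof of Lemma 3.4.* Completing the square gives
$$e^{-t(j-s)^2}y_s=y_j\,e^{t-t(s-j-1)^2+w_s-w_j}.\tag{6}$$
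Put $\bar N_j=y_j\sum_se^{-t(j-s)^2}y_s$, and choose $Y$ so that $\sum\bar N_j=n$. By (6), $1\le\bar N_j/y_j^2\le2e^{t+2\Lambda}$. Any two of the $\bar N_j$ thus have ratio at most $2e^{4t(L+1)}\le2n^{1/5}$. Since $L+1\le\log n$, each is at least $n^{1/2}$.

Round them to integers $N_j$ with sum $n$ and $|N_j-\bar N_j|\le1$. The vector equal to $y_j/N_j$ at site $j$ has row sums $\bar N_j/N_j=1+O(n^{-1/2})$. By (3), its error is $O(n^{-1/3})$. This proves (4).

By (4) and (6), the ratio $\pi_{js}/\pi_{j,\sigma(j)}$ is at most the right side of (5). For $j=L$ this uses $(L+1-s)^2-1\ge(L-s)^2$. Finally, $\pi_{j,\sigma(j)}\le1$. ∎

*Proof of the Gaussian statement in Theorem 3.1.* Apply Lemma 3.4 with
$$w=0,\qquad \Lambda=0,\qquad L=\lfloor K_*/40\rfloor,\qquad t=\varepsilon L+\ell .$$
This is allowed, since $t(L+1)\le2L(\varepsilon L+\ell)\le\frac1{20}\log n$.

Let $u_j=(-1)^j\varepsilon(L-j)/2$, so that $|u_j+u_{\sigma(j)}|\le\varepsilon/2$. By (5),
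$$\Big|\sum_s\pi_{js}e^{u_s-u_{\sigma(j)}}-1\Big|\le5e^{-t}(e^{\varepsilon L}-1)\le\frac{5\varepsilon L}{\log n}=o(\varepsilon).$$
Thus $\eta^*e^u$ is an $\varepsilon$-scaling. Its error is $\varepsilon L/2\ge\varepsilon K_*/100$. ∎

### 7.2 Proofs in Section 4

#### 7.2.1 The three steps

*Proof of Lemma 4.2.* We first show that if $\|u\|_\infty\le\Lambda$ with $3\le\Lambda\le\log n$, then at most $24\log n/\Lambda$ iterations bring the error down to $\frac78\Lambda$. Put $\lambda=2+4\log n/\Lambda$ and
$$X(u)=\sum_ie^{2\lambda u_i},\qquad Z(u)=\sqrt{X(u)X(-u)},\qquad M=ne^{3\lambda\Lambda/2}.$$
Jensen's inequality gives $X(\pm Tu)\le X(\mp u)$, so $Z(Tu)\le Z(u)$. For $v=Gu$ it gives
$$e^{\pm2\lambda v_i}\le e^{\pm\lambda u_i}\,(Pe^{\mp\lambda u})_i .\tag{7}$$
By Cauchy–Schwarz, $X(v)\le Z(u)$ and $X(-v)\le Z(u)$.

Let $S=\{i:v_i>\frac34\Lambda\}$. For $i\in S$, both $u_i$ and $(Tu)_i$ exceed $\Lambda/2$, since each is at most $\Lambda$. Therefore, for $i\in S$,
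$$\sum_{j\in S}P_{ij}\le e^{-\Lambda/2}(Pe^u)_i\le e^{-\Lambda}.$$
So $g=\mathbf 1_Se^{\lambda u}$ satisfies $g^TPg\le e^{-\Lambda}X(u)$. Cauchy–Schwarz for the PSD form $P$ now gives $g^TPe^{-\lambda u}\le e^{-\Lambda/2}Z(u)$. Together with (7), this yields
$$X(v)\le e^{-\Lambda/2}Z(u)+M .$$

There are two alternatives.

- If $Z(u)\ge Me^{\Lambda/2}$, then $Z(v)\le\sqrt2\,e^{-\Lambda/4}Z(u)\le e^{-\Lambda/8}Z(u)$.
- Otherwise $e^{2\lambda\|v\|_\infty}\le Me^{\Lambda/2}$, which says $\|v\|_\infty\le\frac78\Lambda$.

Apply this with $T^au^k$ in place of $u$ at each iteration. Initially $Z\le Me^{\lambda\Lambda/2}$, so the second alternative occurs within $4\lambda\le24\log n/\Lambda$ iterations.

Now sum over the values $\Lambda=(7/8)^j\log n$. Any target error $\Lambda'\ge3$ is reached within $192\log n/\Lambda'$ iterations. ∎

*Proof of Lemma 4.3.* Let $S_i$ and $S'_i$ be independent random walks with $S_0=0$, $S'_0=1$ and steps uniform on $\{a,a+1\}$. For $0\le i,i'\le k$, put $e=\min(S_i,S'_{i'})$ and
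$$\mathcal D(i,i')=\big\|T^{S_i-e}u^{k-i}-T^{S'_{i'}-e}u^{k-i'}\big\|_\infty\le2\|u^0\|_\infty .$$
Then $\mathcal D(0,0)$ is the residual that we want to bound.

Starting from $(0,0)$, repeatedly advance the walk that is lower. In a tie, advance the walk with the smaller index. Stop if $i=i'$ and $S_i=S'_{i'}$, in which case $\mathcal D=0$. Stop also if the walk due to advance has already made $k$ steps.

The vector belonging to the advancing walk carries no factor of $T$. Expand it by (2), use convexity of the norm, and remove common factors of $T$ by non-expansiveness. This shows that $\mathcal D$ is a submartingale along the process.

Suppose $S_j=S'_j$ for some $j\le k$. Whichever walk first reaches index $j$ waits there for the other, so the process ends with $\mathcal D=0$. The difference $S'-S$ is a lazy simple random walk started at $1$. By reflection, it avoids $0$ for $k$ steps with probability at most $2\binom{2k}k4^{-k}\le2/\sqrt{\pi k}$. Optional stopping gives $\mathcal D(0,0)\le4\|u^0\|_\infty/\sqrt{\pi k}$. ∎

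*Proof of Lemma 4.4.* We first prove a linear estimate. Let $Q$ be a stochastic matrix that is self-adjoint and PSD on $L^2(\mu)$, where $\mu$ is a positive weight. We claim that, for large $q$,
$$\|\tfrac12(I-Q)u\|_{L^q(\mu)}^q\le q^{-1/4}\|u\|_{L^q(\mu)}^q .\tag{8}$$
Until (8) is proved, all norms and inner products are taken with respect to $\mu$.

Write $v=\frac12(I-Q)u$ and $u=u_+-u_-$, and put $z=Qu_-$. Then
$$2v=u+z-Qu_+ .$$
Let $\theta=\log q/(2q)$, and let $S$ be the set where $v_i>0$ and $\max(u_i,z_i)\le(1+\theta)v_i$.

Outside $S$ we have $v_+^q\le(1+\theta)^{-q}(u_+^q+z^q)$. Since $Q$ contracts $L^q$, these indices contribute at most $(1+\theta)^{-q}\|u\|_q^q$ to $\|v_+\|_q^q$.

On $S$, the identity for $2v$ gives
$$u_i\ge(1-\theta)v_i,\qquad z_i\ge(1-\theta)v_i,\qquad (Qu_+)_i\le2\theta v_i .$$
Put $g=\mathbf 1_Sv_+^{q/2}$. By symmetry we may keep only the pairs with $v_j\le v_i$, at the cost of a factor $2$. This gives
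$$\langle g,Qg\rangle\le2\sum_{i\in S}\mu_i\,g_i\,v_i^{q/2-1}\sum_{j\in S}Q_{ij}v_j\le\frac{4\theta}{1-\theta}\|g\|_2^2\le6\theta\|g\|_2^2 .$$
By Jensen's inequality, $Q(u_-^{q/2})\ge z^{q/2}\ge(1-\theta)^{q/2}g$. Cauchy–Schwarz for the PSD form $Q$ then gives
$$(1-\theta)^{q/2}\|g\|_2^2\le\langle g,Q(u_-^{q/2})\rangle\le\sqrt{6\theta}\,\|g\|_2\,\|u\|_q^{q/2}.$$
So $S$ contributes at most $6\theta(1-\theta)^{-q}\|u\|_q^q$. The negative part of $v$ is treated in the same way. Since
$$2(1+\theta)^{-q}+12\theta(1-\theta)^{-q}=O(q^{-1/2}\log q),$$
the claim (8) follows.

Now let $\|u\|_\infty\le\Lambda=\frac1{64}\log q$. Differentiating along the segment from $0$ to $u$ gives
$$Tu=-\int_0^1Q_su\,ds,\qquad (Q_s)_{ij}=\frac{P_{ij}e^{su_j}}{(Pe^{su})_i}.$$
Each $Q_s$ is stochastic, self-adjoint and PSD for the weight $\mu=e^{su}\,(Pe^{su})$, whose entries lie in $[e^{-2\Lambda},e^{2\Lambda}]$. Returning to unweighted norms and using Minkowski's inequality,
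$$\|Tu\|_q^q\le e^{4\Lambda}\|u\|_q^q,\qquad \|Gu\|_q^q\le e^{4\Lambda}q^{-1/4}\|u\|_q^q .$$
Since $\|Tu\|_\infty\le\Lambda$, the two bounds can be composed. Finally, $e^{8\Lambda}=q^{1/8}$. ∎

#### 7.2.2 Upper bounds in Theorem 4.1

Let $k=O(\log n)$. Lemma 4.2 gives error $O(\log n/k)$. Applying Lemma 4.3 from iterate $\lfloor k/2\rfloor$ gives residual $O(\log n/k^{3/2})$. This proves the upper bounds in (i). It also gives the first term of (1) when $\varepsilon\ge(\log n)^{-1/2}$. For smaller $\varepsilon$, the second term of (1) is at most a constant times the first. It remains to prove the bound by the second term.

Enlarge $q_0$ so that $\log q_0\ge192$. Put
$$m=\log(1/\varepsilon),\qquad q=q_0+\sqrt{\log n/m},\qquad \Lambda=\tfrac1{64}\log q .$$
By Lemma 4.2, the error is at most $\Lambda$ after $O(\log n/\log q)$ iterations. After $k$ further iterations, Lemma 4.4 bounds the residual by $2\Lambda(nq^{-k/8})^{1/q}$. This is at most $\varepsilon$ once
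$$k\ge\frac{8\,(\log n+qm+q\log2\Lambda)}{\log q}.$$
The numerator is $O(\log n+m)$, and $\log q=\Theta(\log(2+\log n/m))$. ∎

#### 7.2.3 Lower bounds in Theorem 4.1

**The Gaussian example.** Let $1\le k\le\log n/(4200\ell)$. Apply Lemma 3.4 with
$$L=20k,\qquad t=\frac{\log n}{20(L+1)}\ge10\ell,\qquad \Lambda=\frac t{20},\qquad w_j=(-1)^j\Lambda\,\mathbf 1_{\{j\le4k\}}.$$
All iterates from the standard start are constant on sites. We write $\approx$ for equality up to an additive $O(e^{-t/2})$.

*The start.* By (4) and (6), for $j<L$,
$$\log N_j\approx2\log Y+4tj+t+w_j+w_{j+1},\qquad \log\eta_j^*\approx-\log Y-2tj-t-w_{j+1}.$$
At the last site, $\log N_L\approx2\log Y+4tL$ and $\log\eta_L^*\approx-\log Y-2tL$.

Since $-t(s-j)^2+4t(s-j)=4t-t(s-j-2)^2$, the sum $(A\mathbf 1)_j=\sum_se^{-t(j-s)^2}N_s$ is dominated by the term $s=j+2$ when $j\le L-3$. For these $j$, the standard start satisfies
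$$u_j^0\approx-\tfrac32t+w_{j+1}-\tfrac12(w_{j+2}+w_{j+3})=-\tfrac32t+(-1)^{j+1}g_j=:v_j^0,$$
where
$$g_j=\Lambda\,\mathbf 1_{\{j\le4k-1\}}+\tfrac12\Lambda\,\mathbf 1_{\{j=4k-2\}} .$$
At the last three sites,
$$\tfrac12Y^2e^{4tj}\le(A\mathbf 1)_j\le3Y^2e^{4tj+5t+2\Lambda}.$$
Hence $\|u^0\|_\infty\le3t$. Both $T$ and $G$ preserve this bound.

*Comparison with a shift.* For sequences $v$ on $\{0,1,2,\dots\}$, let $(\bar Tv)_j=-v_{j+1}$. Suppose that $\|u\|_\infty\le3t$, that $v$ has oscillation at most $3\Lambda$, and that $|u_j-v_j|\le\zeta\le1$ for $0\le j\le M$, where $M\le L$. For $j\le M-3$, write
$$(Tu)_j=-u_{j+1}-\log\sum_s\pi_{js}e^{u_s-u_{j+1}} .$$
By (5), we have $\pi_{j,j+1}\approx1$. The terms with $|s-j-1|\in\{1,2\}$ sum to $O(e^{-t+5\Lambda})$. The remaining terms sum to $O(e^{-9t+2\Lambda+6t})$. Thus
$$|(Tu)_j-(\bar Tv)_j|\le\zeta+O(e^{-t/2})\qquad(0\le j\le M-3).$$

Let $v^k$ be obtained from $v^0$ by (2), with $\bar T$ in place of $T$. Neither $\bar T$ nor averaging increases the oscillation, which is initially at most $3\Lambda$. Computing $u^k$ and $Tu^k$ takes at most $2k+1$ applications of $T$. By induction, on $0\le j\le L-6k-6$ these two vectors agree with $v^k$ and $\bar Tv^k$ up to an error $O(ke^{-t/2})=O((\log n)^{-4})$.

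*The shifted iteration.* The first averaging removes the constant $-\frac32t$, and
$$v_j^k=(-1)^{j+1}g^k_j,\qquad g_j^k=\mathbb E\,g_{j+ak+\mathrm{Bin}(k,1/2)} .$$
Put
$$j_1=\lfloor4k-1-ak-k/2-\sqrt k\rfloor,\qquad j_2=\lceil4k-ak-k/2+\sqrt k\rceil .$$
Then $0\le j_1<j_2\le5k\le L-6k-6$ and $j_2-j_1\le5\sqrt k$. Chebyshev's inequality gives $g^k_{j_1}\ge\frac34\Lambda$ and $g^k_{j_2}\le\frac38\Lambda$. So some $j\in[j_1,j_2)$ satisfies
$$|v_j^k-(\bar Tv^k)_j|=|g_j^k-g^k_{j+1}|\ge\frac{3\Lambda}{40\sqrt k}.$$

Since $\Lambda=\Theta(\log n/k)$, the iterate $u^k$ has error at least $c\log n/k$ and residual at least $c\log n/k^{3/2}$. This proves (i).

The residual is non-increasing, so the number of iterations is at least $c\min\{(\log n/\varepsilon)^{2/3},\log n/\ell\}$. When $m=\log(1/\varepsilon)\le\sqrt{\log n}$, this is of the order (1).

**Smaller tolerances.** Consider the map $T$ of the matrix $\begin{pmatrix}\theta&1-\theta\\1-\theta&\theta\end{pmatrix}$, and let $z=(u_1-u_2)/2$. A direct calculation shows that $T$ sends $z$ to $H(z)$, where
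$$\tanh H(z)=(1-2\theta)\tanh z .$$
The residual is at least $|z-H(z)|$, and (2) becomes $z_{k+1}=\frac12(H^a(z_k)+H^{a+1}(z_k))$. We start from $z_0=1$.

Suppose first that $\sqrt{\log n}\le m\le\frac14\log n$. Put
$$\theta=m/\log n,\qquad k=\lfloor c\log n/\log(1/\theta)\rfloor .$$
For small $c$, Lemma 3.3 applies with $K=2k+2$ and $\theta_j=\theta$ for $j<K$. Start from $u=(-1)^j$ on $V_j$.

Each row below level $K$ gives mass $\theta$ to its own level and mass $1-\theta$ to levels of the opposite parity. Each application of $T$ therefore agrees with the $2\times2$ map on a range of levels that shrinks by one. After $2k+1$ applications this range still contains levels $0$ and $1$.

Since $0<H(z)<z$ for $z>0$, we have $z_{k+1}\ge H^2(z_k)$. The residual after $k$ iterations is thus at least
$$z_k-H(z_k)\ge2\theta\tanh z_k\ge2\theta(1-2\theta)^{2k}\tanh1\ge\theta e^{-6k\theta}.$$
This exceeds $e^{-m}=\varepsilon$, because $6k\theta\le m/2$ for small $c$ and $\log(1/\theta)\le\ell/2<m/2$. Here $k$ is of the order (1).

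Finally, suppose $m>\frac14\log n$, so that (1) is $\Theta(m)$. Take $\theta=3/4$, which makes the $2\times2$ matrix PSD, and pad it with an identity block. For $|z|\le1$, the numbers $z$ and $H(z)$ have opposite signs, and $|z|/3\le|H(z)|\le|z|/2$. Hence $|z_{k+1}|\ge|z_k|/12$, and the residual after $k$ iterations is at least $12^{-k}$. ∎

### 7.3 Proof of Corollary 5.1

We use three estimates from [2]: Lemma 3.2, Proposition 4.1, and the claim established in the proof of Theorem 4.2 there. They state that, with probability at least $1-4n^{-9}$, there is a vector $\bar\eta$ with entries between two positive constants such that $\bar W=D_{\bar\eta}W^cD_{\bar\eta}$ satisfies
$$\|\bar W\mathbf 1-\mathbf 1\|_\infty=O\Big(h^2+\sqrt{\tfrac{\log n}{nh^{d/2}}}\Big),$$
$$\|h^{-1}\mathcal L(\bar W)F+\Delta_pF\|_\infty=O\Big(h+\sqrt{\tfrac{\log n}{nh^{d/2+1}}}\Big),\qquad \max_i\sum_j\bar W_{ij}|F_j-F_i|=O\big(\sqrt{h\log(1/h)}\big).\tag{9}$$

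Let $V$ be $W^c$ with its diagonal removed. The removed entries are $O(1/(nh^{d/2}))=O(\bar\varepsilon)$. Put $\rho_i=e^{-\|\xi_i\|^2/4h}\le1$, so that
$$W^0_{ij}=\rho_i\rho_jV_{ij}e^{-r_{ij}/4h}\qquad(i\ne j).$$
Both $\bar\eta$ and $\zeta=\rho\eta$ are then $C\bar\varepsilon$-scalings of $V$.

The map from $x$ to the row sums of $D_{e^x}VD_{e^x}$ is the gradient of $\sum_{i<j}V_{ij}e^{x_i+x_j}$, which is strictly convex for $n\ge3$. The map is therefore a homeomorphism of $\mathbb R^n$ onto an open convex set [16, Theorem 26.5]. Interpolating the row sums linearly gives a continuous path $\zeta^s$ of $C\bar\varepsilon$-scalings of $V$ from $\bar\eta$ to $\zeta$.

Whenever $\zeta^s\le2\bar\eta$, the vector $\zeta^s$ is also a $C'\bar\varepsilon$-scaling of the PSD matrix $W^c$. Applying (3) to $\zeta^s$ and to $\bar\eta$ then gives
$$\|\log\zeta^s-\log\bar\eta\|_\infty\le2C'\kappa_n\bar\varepsilon=o(1).$$
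By continuity, the path never leaves the region $\zeta^s\le2\bar\eta$, so this bound holds for $\zeta$.

It follows that $\eta\ge\zeta\ge\bar\eta/2$. It also follows that $\eta_iW^0_{ij}\eta_j=\bar W_{ij}(1+O(\kappa_n\bar\varepsilon))$ for $i\ne j$. Diagonal entries do not affect $\mathcal L$, so the two estimates in (9) complete the proof. ∎

## References

[1] J.-B. Baillon and R. E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, Dekker, 1996.

[2] X. Cheng and B. Landa. Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. arXiv:2206.11386.

[3] R. Cominetti, J. A. Soto and J. Vaisman. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199, 2014.

[4] J. P. Contreras and R. Cominetti. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. *Math. Program.* 199, 2023.

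[5] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

[6] K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.

[7] P. A. Knight, D. Ruiz and B. Uçar. A symmetry preserving algorithm for matrix scaling. *SIAM J. Matrix Anal. Appl.* 35, 2014.

[8] F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM* 63, 2016.

[9] T. C. Kwok, L. C. Lau and A. Ramachandran. Spectral analysis of matrix scaling and operator scaling. arXiv:1904.03213.

[10] B. Landa. Scaling positive random matrices: concentration and asymptotic convergence. arXiv:2012.06393.

[11] B. Landa and X. Cheng. Robust inference of manifold density and geometry by doubly stochastic scaling. arXiv:2209.08004.

[12] B. Landa, R. R. Coifman and Y. Kluger. Doubly-stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. arXiv:2006.00402.

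[13] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.

[14] A. W. Marshall and I. Olkin. Scaling of matrices to achieve specified row and column sums. *Numer. Math.* 12, 1968.

[15] N. F. Marshall and R. R. Coifman. Manifold learning with bi-stochastic kernels. arXiv:1711.06711.

[16] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[17] C. L. Wormell and S. Reich. Spectral convergence of diffusion maps: improved error bounds and an alternative normalisation. arXiv:2006.02037.

[18] Higher-order expansions and bias correction for entropic self-transport. arXiv:2612.51171.

[19] E. B. Davies, B. Simon and M. Taylor. $L^p$ spectral theory of Kleinian groups. *J. Funct. Anal.* 78, 1988.
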